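# A Smoothing Newton Algorithm for Mathematical Programs with Complementarity Constraints under the Guignard and Constant Rank Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic smoothing Newton algorithm for mathematical programs with complementarity constraints (MPCCs) that does not enumerate or sample branches. Suppose that it starts from a feasible point, that its iterates are bounded, and that the Guignard and constant rank conditions hold at their feasible accumulation points. Then its major iterates accumulate only at strongly stationary, hence B-stationary, points, and accuracy $\varepsilon$ is reached in $O(\varepsilon^{-2})$ Newton steps. No linear independence, strict complementarity, weak nondegeneracy or second-order condition is assumed. For affine constraints with integer data that satisfy the Guignard condition at all feasible points, the bound is polynomial in the dimensions, the largest subdeterminant, and a bound on the functions and their derivatives. We show that the Guignard condition is necessary for the conclusion to hold for every objective, and that without constant rank the task becomes NP-hard.

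**Key words:** Mathematical program with complementarity constraints, B-stationary point, smoothing algorithm, Guignard constraint qualification, iteration complexity.

**AMS subject classifications:** 90C30, 90C33, 90C60.

## 1 Introduction

A mathematical program with complementarity constraints (MPCC) is a problem of the form

$$\begin{array}{rl}\text{Minimize}& f(x)\\ \text{Subject to}& g(x)\le 0,\quad h(x)=0,\quad \min\{G(x),H(x)\}=0,\end{array}\tag{1.1}$$

where $f,g,h,G,H$ map $\Re^n$ into $\Re,\Re^p,\Re^q,\Re^m,\Re^m$, respectively, and $m\ge1$. We assume that these functions have locally Lipschitz second derivatives and that the feasible set $\mathcal F$ is not empty. Since $\mathcal F$ is a union of $2^m$ branches, it is difficult to reach a B-stationary point, that is, a point with no tangent direction of descent.

Huang and Sun [14] apply Newton's method to a system of smoothing equations for (1.1). Their Theorem 4.2 gives B-stationary accumulation points under six assumptions:

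- nonsingular Newton matrices;
- a coercive residual map;
- a nonempty bounded solution set;
- the linear independence constraint qualification (MPCC-LICQ);
- asymptotic weak nondegeneracy;
- positive semidefinite Hessians of the Lagrangian along the iterates.

Their proof verifies the KKT conditions of the relaxed problem, so what it actually establishes is strong stationarity.

The MPCC-LICQ also underlies the related results for smoothing [8], regularization [19] and penalty methods [3, 12], and the recent augmented Lagrangian method of Birgin and Martínez [4]. Closest to our work is that of Anitescu, Tseng and Wright [3]. They show that, under the MPCC-LICQ, exact second-order points of a penalty problem are strongly stationary once the penalty parameter is large. Beyond the MPCC-LICQ, B-stationarity has been obtained by combinatorial search. Nurkanović and Leyffer [18] solve linear programs with complementarity constraints under the MPCC-MFCQ. Hu, Liu, Zeng and Zhang [13] sample branches at random for quadratic objectives and affine constraints. We know of no polynomial bound for either method.

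The weakest constraint qualification under which minimizers are strongly stationary is that of Guignard [7, 9]. We show that, together with a constant rank condition, it also suffices for computing strongly stationary points by Newton steps alone.

1. For bounded iterates and a feasible start, these two conditions replace the MPCC-LICQ, which implies both. The assumptions of nonsingularity, weak nondegeneracy and positive semidefiniteness are dropped, and an $O(\varepsilon^{-2})$ iteration bound is added (Theorem 4.1).
2. For affine integer constraints satisfying the Guignard condition at all feasible points, the bound is polynomial in the dimensions, the largest subdeterminant and a bound on the data (Corollary 4.1). The number of linear dependencies among the active constraints is unrestricted.
3. The Guignard condition cannot be weakened (Theorem 5.1). The constant rank condition cannot simply be omitted from a polynomial bound unless P = NP (Proposition 5.1).

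The main observation is that the Guignard condition makes the quadratic part of $G^TH$ indefinite on every face of the linearized cone that contains a noncomplementary direction. A Newton method that uses negative curvature therefore does not stop on such a face.

Our algorithm is not that of [14], and its guarantee concerns a subsequence of major iterates which it identifies itself. From an infeasible start it may instead approach a stationary point of the infeasibility. We do not treat B-stationary points that fail to be strongly stationary, so our hypotheses are not comparable with those of [13, 18]. We claim no local rate and report no numerical experiments.

Several ingredients are borrowed. The product penalty is that of [3, 12, 15]. Our smoothing comes from the interior $\ell_1$ penalty of [10] by eliminating the elastic variables. Newton steps restricted by a barrier norm go back to [20]; see also [11].

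Section 2 collects definitions and known facts. Section 3 introduces the smoothing equations and proves the geometric results. Section 4 states and analyzes the algorithm, and Section 5 gives examples and the sharpness results.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $s_-:=\max\{-s,0\}$. An index set used as a subscript selects components of a vector or rows of a matrix.

## 2 Preliminaries

Let $N:=p+2q+2m$ and

$$c:=(-g,h,-h,G,H),\qquad A(x):=c'(x),\qquad Q:=G^TH,\qquad \mathcal R:=\{x:c(x)\ge0\}.$$

We measure infeasibility by

$$v(x):=\sum_{j=1}^N c_j(x)_-,\qquad \tau(x):=\max\Big\{0,\ \max_i\min\{G_i(x),H_i(x)\}\Big\},$$

so that $\mathcal F=\{x:v(x)=\tau(x)=0\}$. We call $G_i$ and $H_i$ the members of pair $i$.

For $x^*\in\mathcal F$, let $\mathcal A:=\{j:c_j(x^*)=0\}$. A pair is *biactive* if both members are active. Define

$$\begin{aligned}K(x^*)&:=\{d: A_{\mathcal A}(x^*)d\ge0,\ \nabla Q(x^*)^Td=0\},\\ L(x^*)&:=\{d\in K(x^*):(\nabla G_i(x^*)^Td)(\nabla H_i(x^*)^Td)=0\text{ for all }i\}.\end{aligned}$$

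The equation in $K(x^*)$ says that the active member of each pair that is not biactive has zero derivative along $d$. The contingent cone satisfies $T_{\mathcal F}(x^*)\subset L(x^*)\subset K(x^*)$.

With gradients taken at $x^*$, put

$$B(d,d'):=\sum_{i=1}^m\big[(\nabla G_i^Td)(\nabla H_i^Td')+(\nabla H_i^Td)(\nabla G_i^Td')\big].\tag{2.1}$$

For $d,d'\in K(x^*)$, every product in (2.1) is nonnegative. For $d\in L(x^*)$, we have $B(d,d)=0$.

**Definition 2.1** *A point $x^*\in\mathcal F$ is B-stationary if $\nabla f(x^*)^Td\ge0$ for all $d\in T_{\mathcal F}(x^*)$. It is strongly stationary if this holds for all $d\in K(x^*)$.*

Strong stationarity implies B-stationarity. By Farkas' lemma it is equivalent to the KKT conditions of the relaxed problem [14, (2.3)]. We measure it by the continuous function

$$\operatorname{res}(\rho,x,\lambda):=\max\big\{\|\nabla f(x)+\rho\nabla Q(x)-A(x)^T\lambda\|,\ \|\min\{\lambda,c(x)\}\|_\infty,\ \tau(x)\big\}.$$

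**Proposition 2.1** *A point $x^*$ is strongly stationary if and only if $\operatorname{res}(\rho,x^*,\lambda)=0$ for some $\rho>0$ and $\lambda\in\Re^N$.*

**Proof.** If the residual vanishes, then $x^*\in\mathcal F$, and $\lambda\ge0$ is supported on $\mathcal A$. Hence $\nabla f(x^*)^Td=\lambda^TA(x^*)d\ge0$ on $K(x^*)$. Conversely, Farkas' lemma gives a zero residual for some real $\rho$. Since $\nabla Q(x^*)$ is a nonnegative combination of active gradients, $\rho$ can be increased. □

**Definition 2.2** *Let $x^*\in\mathcal F$.*

*(i) The Guignard condition (GC) holds at $x^*$ if every element of $K(x^*)$ is a finite sum of elements of $L(x^*)$.*

*(ii) The constant rank condition (CRC) holds at $x^*$ if $A_S(x)$ has constant rank near $x^*$ for every $S\subset\mathcal A$ that contains the indices of $\pm h$.*

The classical Guignard qualification asks that $T_{\mathcal F}(x^*)$ and $K(x^*)$ have the same polar. It implies the GC, because the convex hull of $L(x^*)$ is a polyhedral cone lying between them. The CRC is the relaxed constant rank condition of [16] for $\mathcal R$, and it is automatic for affine constraints. The MPCC-LICQ implies both conditions; see Example 5.1.

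We use the following known facts.

**Proposition 2.2** *(i) [1, 16] If the CRC holds at $x^*$, then $\operatorname{dist}(x,\mathcal R)\le Cv(x)$ for some $C$ and all $x$ near $x^*$.*

*(ii) (Constant rank theorem) Let $A_S$ have constant rank near $x^*$, and let $S_0\subset S$ index a basis of the rows of $A_S(x^*)$. Then $c_S=\chi(c_{S_0})$ near $x^*$ for a $C^2$ map $\chi$.*

*(iii) [6] Let $M$ be an integer matrix with $n$ columns whose subdeterminants are at most $\Delta$ in absolute value. If $Mz\ge b$ is solvable, then for every $x$ it has a solution with $\|z-x\|_\infty\le n\Delta\|(Mx-b)_-\|_\infty$.*

## 3 Smoothing Reformulation of the MPCC

For $s\in\Re$, let $r:=\sqrt{s^2+4}$ and

$$\psi(s):=\frac{r-s}{2}-\log(2+r).$$

Differentiation gives

$$y(s):=-\psi'(s)=\frac{2}{2+s+r},\qquad \omega(s):=\psi''(s)^{-1/2}=\sqrt{r(r+2)}.$$

Thus $y(s)=1/(1+\theta(1,s))$, where $\theta$ is the smoothing function in [14, (3.1)].

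**Lemma 3.1** *For every $s$:*

*(a) $s_--\log(4+|s|)\le\psi(s)\le s_-$.*

*(b) $0<y(s)<1$, $\ y(-s)=1-y(s)$, $\ sy(s)\le1$, and $\min\{y(s),1-y(s)\}\ge1/(2\omega(s))$.*

*(c) $\omega(s)\ge\max\{2,|s|\}$ and $|\omega'(s)|\le1$. Hence $|\psi'''|\le2/\omega^3$.*

**Proof.** Part (a) follows from $\max\{2,|s|\}\le r\le|s|+2$. For (b), use $y=\frac12-\frac{s}{2(2+r)}$, $\ s+r\ge2s$, and $y(1-y)=1/(2+r)$. For (c), note that $\omega'(s)^2=(r+1)^2(r-2)/r^3\le1$. □

For $\mu\in(0,1]$ and $\rho\ge2$, let $s_j(x):=\rho^2c_j(x)/\mu^2$ and

$$E(x)=E_{\mu,\rho}(x):=f(x)+\rho Q(x)+\mu^2\sum_{j=1}^N\psi(s_j(x)).$$

Our smoothing equations are

$$\nabla E(x)=\nabla f(x)+\rho\nabla Q(x)-A(x)^T\lambda(x)=0,\qquad \lambda_j(x):=\rho^2y(s_j(x)).\tag{3.1}$$

Define a positive definite matrix and a local norm by

$$D(x):=\rho^2I+\frac{\rho^4}{\mu^2}\sum_j\psi''(s_j)\nabla c_j\nabla c_j^T,\qquad \|d\|_x:=\frac{\sqrt{d^TD(x)d}}{\mu}.$$

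The Jacobian of (3.1) is

$$\nabla^2E=\nabla^2f+\rho\nabla^2Q-\sum_j\lambda_j(x)\nabla^2c_j+(D-\rho^2I).\tag{3.2}$$

We also use corrected multipliers. With $\bar d:=-D^{-1}\nabla E$, let

$$\hat\lambda_j:=\lambda_j(x)-\frac{\rho^4}{\mu^2}\psi''(s_j)\nabla c_j^T\bar d.\qquad\text{Then}\quad\nabla f+\rho\nabla Q-A^T\hat\lambda=-\rho^2\bar d.\tag{3.3}$$

The aim is to drive $\mu$ to zero while $\rho$ stays bounded. The next definition isolates the property of the constraints that permits this. For a function $\varphi$, write

$$\varphi''[d,e]:=d^T\nabla^2\varphi(x)d+\nabla\varphi(x)^Te$$

for its second derivative at $t=0$ along the arc $x+td+t^2e/2$.

**Definition 3.1** *Let $\kappa\ge1$. A point $x$ is $\kappa$-regular if either $\max\{v(x),\tau(x)\}>1/\kappa$, or both of the following hold.*

*(a) $\operatorname{dist}(x,\mathcal R)\le\kappa v(x)$.*

*(b) If $\tau(x)>\kappa v(x)$, then there are $d,e$ with $\|d\|=1$ and $\|e\|\le\kappa$ such that*

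$$\nabla c_j(x)^Td=c_j''[d,e]=0\quad\text{whenever } c_j(x)<\tau(x)/\kappa,\tag{3.4}$$

$$\min\{\nabla Q(x)^Td,\ Q''[d,e]\}\le-1/\kappa.\tag{3.5}$$

The property persists when $\kappa$ is increased. Every single point is $\kappa$-regular for large $\kappa$, so the issue is uniformity.

**Proposition 3.1** *If the GC and the CRC hold at $x^*\in\mathcal F$, then for some $\kappa$ all points of a neighborhood of $x^*$ are $\kappa$-regular.*

**Proof.** Otherwise there are points $x^l\to x^*$ such that $x^l$ is not $l$-regular. By Proposition 2.2(i), it is (b) that fails for large $l$. Thus $\tau_l:=\tau(x^l)>l\,v(x^l)$, and $\tau_l\to0$.

Pass to a subsequence on which one pair $i$ attains $\tau_l$ and every ratio $c_j(x^l)/\tau_l$ has a limit in $[0,\infty]$. Let $Z$ be the set of $j$ for which the limit is zero. Then $Z\subset\mathcal A$, and $Z$ contains the indices of $\pm h$ but neither member of pair $i$. For large $l$, it contains every $j$ with $c_j(x^l)<\tau_l/l$. Write $A:=A(x^*)$.

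*Step 1: there is $\tilde d$ with $A_Z\tilde d=0$ and $A_j\tilde d>0$ for all $j\in\mathcal A\setminus Z$.* The argument is a quantitative form of the treatment of implicit equalities in [2].

Let $\bar Z\supset Z$ be the set of $j\in\mathcal A$ for which $A_j$ vanishes on the cone $\{d:A_Zd=0,\ A_{\mathcal A}d\ge0\}$. This cone contains a vector $\tilde d$ with $A_j\tilde d>0$ for all $j\in\mathcal A\setminus\bar Z$. It remains to show that $\bar Z=Z$.

Apply Farkas' lemma to each $-A_j$ with $j\in\bar Z\setminus Z$, and add the results. This gives $\alpha$ with $\alpha^TA_{\mathcal A}=0$ whose entries are nonnegative outside $Z$ and positive on $\bar Z\setminus Z$. Multiplication by $\tilde d$ shows that $\alpha$ vanishes outside $\bar Z$.

By Proposition 2.2(ii), $c_{\bar Z}=\chi(c_{S_0})$ near $x^*$ for some $S_0\subset \bar Z$, with $\chi(0)=0$. Since $A_{S_0}$ has full row rank, $\alpha_{\bar Z}^T\chi'(0)=0$. Therefore

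$$\alpha_{\bar Z}^Tc_{\bar Z}(x^l)=O(\|c_{\bar Z}(x^l)\|^2).$$

On the other hand, $c_Z(x^l)$ and $v(x^l)$ are $o(\tau_l)$. So the left side is at least $\alpha_0\|c_{\bar Z}(x^l)\|-o(\tau_l)$ for some $\alpha_0>0$. As $c_{\bar Z}(x^l)\to0$, we obtain $c_{\bar Z}(x^l)=o(\tau_l)$. Hence $\bar Z=Z$.

*Step 2: a direction at $x^*$.* We distinguish two cases.

Case 1: the active member of some pair that is not biactive lies outside $Z$. Then $\nabla Q(x^*)^T\tilde d>0$. The unit vector $d^*:=-\tilde d/\|\tilde d\|$ satisfies $A_Zd^*=0$ and $\nabla Q(x^*)^Td^*<0$.

Case 2: all such members lie in $Z$. Then $\tilde d\in K(x^*)$ and pair $i$ is biactive, so $B(\tilde d,\tilde d)>0$. By the GC, $\tilde d$ is a sum of vectors $w^k\in L(x^*)$. Since $A_{\mathcal A}w^k\ge0$ and $A_Z\tilde d=0$, each satisfies $A_Zw^k=0$. Since $B(w^k,w^k)=0$ for all $k$, two of them, say $w^1$ and $w^2$, satisfy $B(w^1,w^2)>0$. Then

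$$B(w^1-w^2,w^1-w^2)=-2B(w^1,w^2)<0.$$

Normalizing $w^1-w^2$ gives a unit vector $d^*$ with $A_Zd^*=0$ and $B(d^*,d^*)<0$.

*Step 3: a direction at $x^l$.* Let $Z_0\subset Z$ index a basis of the rows of $A_Z$. Project $d^*$ onto the kernel of $A_{Z_0}(x^l)$ and normalize. This gives $d^l\to d^*$. Let $e^l$ be the least-norm solution of the equations $c_j''[d^l,e]=0$, $j\in Z_0$, at $x^l$. The sequence $\{e^l\}$ is bounded. By Proposition 2.2(ii) and the chain rule, the equations in (3.4) hold for every $j\in Z$.

In Case 1, $\nabla Q(x^l)^Td^l$ has a negative limit. In Case 2, we have at $x^l$

$$Q''[d^l,e^l]=\sum_{k=1}^m\Big(2(\nabla G_k^Td^l)(\nabla H_k^Td^l)+G_kH_k''[d^l,e^l]+H_kG_k''[d^l,e^l]\Big).$$

If $G_k(x^*)=0$, the second term tends to zero. If $G_k(x^*)>0$, it vanishes because $H_k$ is indexed by $Z$. The third term is treated in the same way. Thus $Q''[d^l,e^l]\to B(d^*,d^*)<0$.

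In both cases (b) holds with $\kappa=l$ for large $l$, a contradiction. □

For affine constraints, $\kappa$ can be given explicitly.

**Proposition 3.2** *Let $c(x)=Ax-b$ with $A$ and $b$ integer, and let $\Delta\ge1$ bound the absolute values of the subdeterminants of $A$. If the GC holds at every point of $\mathcal F$, then every $x\in\Re^n$ is $\kappa$-regular with $\kappa=4N(n+1)^3\Delta^3$.*

**Proof.** Write $v,\tau$ for $v(x),\tau(x)$. Proposition 2.2(iii) gives $\hat x\in\mathcal R$ with $\|\hat x-x\|_\infty\le n\Delta v$, which proves (a). For (b), let $\kappa v<\tau\le1/\kappa$, and let pair $i$ attain $\tau$. Then

$$\|c(\hat x)-c(x)\|_\infty\le n^2\Delta^2v\le\tau/(4n\Delta).\tag{3.6}$$

Let $\eta:=1/(2(n+1)\Delta)$ and $S:=\{j:c_j(x)\le\eta\}$. Write the system $c(z)\ge0$, $c_S(z)\le0$ as $Mz\ge b'$. The point $x$ violates each of its rows by at most $\eta$.

Suppose that this system is unsolvable. Then some extreme ray $\pi$ of $\{\pi\ge0:\pi^TM=0\}$ has $\pi^Tb'>0$. By Cramer's rule, we may take $\pi$ integer, with at most $n+1$ nonzero entries, each at most $\Delta$. This gives $1\le\pi^T(b'-Mx)\le1/2$, which is impossible.

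So the system has a solution $x^*$. Since $S$ contains a member of every pair, $x^*\in\mathcal F$. Its active set $\mathcal A$ contains $S$, so $c_j(x)>\eta$ for $j\notin\mathcal A$.

The vector $c_{\mathcal A}(\hat x)=A_{\mathcal A}(\hat x-x^*)$ lies in the pointed cone $\{A_{\mathcal A}d:A_{\mathcal A}d\ge0\}$. By Carathéodory's theorem,

$$c_{\mathcal A}(\hat x)=\sum_k\alpha_kA_{\mathcal A}w^k,\qquad \alpha_k\ge0,$$

with at most $n$ terms, where each $A_{\mathcal A}w^k$ spans an extreme ray. Support the $w^k$ on a column basis of $A_{\mathcal A}$ and apply Cramer's rule. We may then assume that all entries of $w^k$ and $Aw^k$ are integers of absolute value at most $\Delta$.

Call $w^k$ *large* if $\alpha_k\ge\tau/(2n\Delta)$. Two facts follow from (3.6).

- If $w^k$ is large and $A_jw^k\ne0$, then $c_j(x)\ge\tau/\kappa$. For $j\in\mathcal A$, this follows from $c_j(\hat x)\ge\alpha_k$. For other $j$, it follows from $c_j(x)>\eta$. Hence every linear combination $d$ of large vectors satisfies (3.4) with $e=0$.
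- If $j\in\mathcal A$ indexes a member of pair $i$, then $c_j(\hat x)\ge\tau/2$. Hence $A_jw^k\ge1$ for some large $w^k$.

Suppose first that some large vector $w$ is not in $K(x^*)$. The number $\nabla Q(x)^Tw$ is a sum of $2m$ terms $c_j(x)A_{j'}w$, where $j$ and $j'$ index the two members of a pair. One of these terms has $j\notin\mathcal A$ and $A_{j'}w\ge1$, so it exceeds $\eta$. A term can be negative only if $c_j(x)<0$ or $j'\notin\mathcal A$, and in both cases $|c_j(x)|\le\tau$. Thus

$$\nabla Q(x)^Tw\ge\eta-N\Delta\tau\ge\eta/2.$$

Since $\|w\|\le\sqrt n\,\Delta$, the vector $d=-w/\|w\|$ satisfies (3.5).

Suppose next that all large vectors are in $K(x^*)$. By the GC, each large $w$ is a sum of elements of $L(x^*)$. By extremality, one summand has an image under $A_{\mathcal A}$ that is a positive multiple of $A_{\mathcal A}w$. Hence $w\in L(x^*)$.

The second fact above now shows that pair $i$ is biactive at $x^*$. It also gives large vectors $w^1,w^2$ with $\nabla G_i^Tw^1\ge1$ and $\nabla H_i^Tw^2\ge1$. For $d=(w^1-w^2)/\|w^1-w^2\|$ we obtain

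$$Q''[d,0]=B(d,d)\le-\frac{2}{4n\Delta^2}\le-\frac1\kappa.\qquad\square$$

## 4 Algorithm Description and Convergence Analysis

At iteration $k$, the objects $E$, $D$ and $\hat\lambda$ are formed with the current parameters $(\mu,\rho)=(\mu_k,\rho_k)$. Let

$$P(d):=\nabla E(x^k)^Td+\tfrac12d^T\nabla^2E(x^k)d.$$

**Algorithm 4.1** *(A Smoothing Newton Algorithm)*

**Step 0** Choose $x^0\in\Re^n$. Set $\mu:=1$, $\rho:=2$ and $k:=0$.

**Step 1** Compute $d^k$ with $\|d^k\|_{x^k}\le\rho^{-3}$ and

$$P(d^k)\le\min\{P(d):\|d\|_{x^k}\le\rho^{-3}\}+\mu^2\rho^{-8}.$$

**Step 2** If $E(x^k+d^k)\le E(x^k)-\mu^2\rho^{-8}$ and $v(x^k+d^k)\le v(x^0)+1$, set $x^{k+1}:=x^k+d^k$ and $k:=k+1$, and go to Step 1.

**Step 3** Let $\lambda^k$ be the projection onto $[0,\rho^2]^N$ of the vector $\hat\lambda$ given by (3.3) at $x^k$. If $\operatorname{res}(\rho,x^k,\lambda^k)\le2\mu$, declare $x^k$ a *major iterate* and halve $\mu$. Otherwise double $\rho$.

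**Step 4** Let $x^{k+1}$ be whichever of $x^k$ and $x^0$ has the smaller value of $E$ for the new parameters. Set $k:=k+1$ and go to Step 1.

An exact minimizer in Step 1 solves the regularized Newton equation

$$(\nabla^2E+\nu D)d=-\nabla E$$

for some $\nu\ge0$ that makes the matrix positive semidefinite [17]. This trust-region problem is always solvable, and it can be solved to the stated tolerance in polynomial time [20]. Longer steps may be tried first with the test of Step 2, without affecting the proofs. We have not optimized the powers of $\rho$.

**Assumption 4.1** *The iterates lie in a compact set $X$.*

**Assumption 4.2** *The GC and the CRC hold at every feasible accumulation point of $\{x^k\}$.*

**Remarks on Assumptions 4.1 and 4.2**

1. By Step 2, Assumption 4.1 holds whenever $\{x:v(x)\le v(x^0)+1\}$ is bounded. That set can then serve as $X$.
2. Assumption 4.2 holds if the MPCC-LICQ holds at the same points.
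3. Under both assumptions, all iterates are $\kappa$-regular for a single $\kappa$. Indeed, every accumulation point has a neighborhood on which one $\kappa$ works. This follows from Proposition 3.1 if the point is feasible, and from continuity if it is not. Finitely many such neighborhoods contain all but finitely many iterates.

Let $X^+$ be the set of points within distance one of $X$. Fix $\beta\ge1$ that bounds on $X^+$, for each of $f$, $Q$ and the $c_j$, the absolute value, the norms of the gradient and Hessian, and the Lipschitz constant of the Hessian. Put

$$\bar\rho:=(24N\beta\kappa^2)^2.$$

By Steps 2 and 4, $E(x^k)\le E(x^0)$ always holds for the current parameters. Assumption 4.1 is in force in the next three lemmas.

**Lemma 4.1** *Let $x\in X^+$, $E(x)\le E(x^0)$ and $\rho\ge10N\beta$. Then $v(x)\le v(x^0)+1$. If moreover $x^0\in\mathcal F$ and $\rho\ge\bar\rho$, then*

$$\tau(x)\le1/\kappa,\qquad v(x)\le1/(2N\beta\kappa^2).\tag{4.1}$$

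**Proof.** The quantity $\mu^2\log(4+\rho^2\beta/\mu^2)$ increases with $\mu$. It is therefore at most $\log(4+\rho^3)\le4\sqrt\rho$. Lemma 3.1(a) gives

$$\rho Q(x)+\rho^2v(x)\le\rho Q(x^0)+\rho^2v(x^0)+6N\beta\sqrt\rho.$$

Hence $v(x)\le v(x^0)+8N\beta/\rho$, which proves the first claim.

Next, $Q(x)\ge\tau(x)^2-\beta v(x)$. For feasible $x^0$ it follows that

$$\rho\,\tau(x)^2+\tfrac12\rho^2v(x)\le6N\beta\sqrt\rho.$$

This implies (4.1) when $\rho\ge\bar\rho$. □

**Lemma 4.2** *Suppose that Step 3 is reached at $x=x^k$ with $\rho\ge10N\beta$. Then $\lambda^k=\hat\lambda$, and for all $j$,*

$$\nabla^2E(x)\succeq-6\rho^{-2}D(x),\tag{4.2}$$

$$\|\nabla f+\rho\nabla Q-A^T\hat\lambda\|\le\mu,\qquad|\hat\lambda_j-\lambda_j(x)|\le1,\tag{4.3}$$

$$\hat\lambda_jc_j(x)\le\tfrac32\mu^2,\qquad-(\rho^2-\hat\lambda_j)c_j(x)\le\tfrac32\mu^2.\tag{4.4}$$

**Proof.** Put $\delta:=\rho^{-3}$ and $\omega_j:=\omega(s_j(x))$. We first bound the error of the model for $\|d\|_x\le\delta$. Let

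$$u_j:=\rho^2\nabla c_j^Td/\mu^2,\qquad z_j:=s_j(x+d)-s_j(x).$$

Then $\|d\|\le\delta\mu/\rho$, $\ |u_j|\le\delta\omega_j$, and $|z_j-u_j|\le\beta\delta^2/2$. In particular, $|z_j|\le2\delta\omega_j\le\omega_j/4$. By Lemma 3.1(c), $\omega\ge3\omega_j/4$ between $s_j$ and $s_j+z_j$. Taylor's theorem gives

$$\begin{aligned}\big|\psi(s_j+z_j)-\psi(s_j)-\psi'(s_j)z_j-\tfrac12\psi''(s_j)z_j^2\big|&\le7\delta^3,\\ \tfrac12\psi''(s_j)|z_j^2-u_j^2|&\le\beta\delta^3,\\ |\psi'(s_j)|\,\big|z_j-u_j-\rho^2d^T\nabla^2c_jd/(2\mu^2)\big|&\le\beta\delta^3.\end{aligned}$$

The remainder in the second-order expansion of $f+\rho Q$ is at most $\beta\delta^3\mu^2$. Adding these bounds, we get

$$|E(x+d)-E(x)-P(d)|\le10N\beta\delta^3\mu^2\le\mu^2\rho^{-8}.\tag{4.5}$$

By Lemma 4.1, the first test in Step 2 implies the second. So the first test has failed. From (4.5) and Step 1,

$$P(d)\ge-3\mu^2\rho^{-8}\quad\text{whenever }\|d\|_x\le\delta.\tag{4.6}$$

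Averaging (4.6) over $\pm d$ with $\|d\|_x=\delta$ gives (4.2).

Let $\gamma:=\|\bar d\|_x$. By (3.2), $\nabla^2E\preceq2N\beta D$. If $\gamma>0$, then (4.6) with $d=\delta\bar d/\gamma$ gives $-\delta\gamma+N\beta\delta^2\ge-3\rho^{-8}$. Hence $\gamma\le2N\beta\rho^{-3}$.

By (3.3), the residual in (4.3) equals $\rho^2\|\bar d\|\le\rho\gamma\mu\le\mu$. Also,

$$|\hat\lambda_j-\lambda_j(x)|\le\rho^2\gamma/\omega_j.$$

The right side is at most one. By Lemma 3.1(b), it is also at most $\frac12\min\{\lambda_j(x),\rho^2-\lambda_j(x)\}$. Thus $\hat\lambda_j\in(0,\rho^2)$. Finally, Lemma 3.1(b) gives $\lambda_j(x)c_j\le\mu^2$ and $-(\rho^2-\lambda_j(x))c_j\le\mu^2$, and (4.4) follows. □

**Lemma 4.3** *Suppose that Step 3 is reached with $\rho\ge\bar\rho$ at a $\kappa$-regular point $x$ satisfying (4.1). Then $x$ is a major iterate.*

**Proof.** Write $v,\tau$ for $v(x),\tau(x)$. By Definition 3.1(a), there is $w$ with $x+w\in\mathcal R$ and $\|w\|\le\kappa v\le1$. By (4.4), $\hat\lambda^Tc(x)\le\frac32N\mu^2-\rho^2v$. By (4.3), $\|A^T\hat\lambda\|\le2\rho\beta$. Therefore

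$$0\le\hat\lambda^Tc(x+w)\le\tfrac32N\mu^2-\rho^2v+2\rho\beta\kappa v+\tfrac12N\rho^2\beta\kappa^2v^2.$$

Each of the last two terms is at most $\rho^2v/4$. Hence

$$v\le3N\mu^2/\rho^2<\mu/\kappa.\tag{4.7}$$

We claim that $\tau<\mu$. Suppose not. Then $\tau>\kappa v$, and Definition 3.1(b) supplies $d$ and $e$. For each $j$ not covered by (3.4), we have $c_j(x)\ge\mu/\kappa$. For such $j$, (4.4) and Lemma 3.1(c) give

$$\hat\lambda_j\le2\kappa,\qquad\frac{\rho^4}{\mu^2}\psi''(s_j)\le\frac{\mu^2}{c_j(x)^2}\le\kappa^2.$$

In particular, $d^T(D-\rho^2I)d\le N\beta^2\kappa^2$.

If $\nabla Q^Td\le-1/\kappa$, then (4.3) gives

$$-1\le(\nabla f+\rho\nabla Q-A^T\hat\lambda)^Td\le\beta-\rho/\kappa+2N\beta\kappa.$$

This contradicts $\rho\ge\bar\rho$.

So $Q''[d,e]\le-1/\kappa$. By (3.2),

$$\begin{aligned}d^T\nabla^2E\,d={}&f''[d,e]+\rho Q''[d,e]-\sum_j\hat\lambda_jc_j''[d,e]-(\nabla f+\rho\nabla Q-A^T\hat\lambda)^Te\\&+\sum_j(\hat\lambda_j-\lambda_j(x))\,d^T\nabla^2c_jd+d^T(D-\rho^2I)d\\ \le{}&2\beta\kappa-\rho/\kappa+4N\beta\kappa^2+\kappa+N\beta+N\beta^2\kappa^2.\end{aligned}$$

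By (4.2), the left side is at least $-6\rho^{-2}(\rho^2+N\beta^2\kappa^2)\ge-7$. Thus $\rho\le16N\beta^2\kappa^3<\bar\rho$, again a contradiction. This proves the claim.

By (4.4) and (4.7), $|\min\{\hat\lambda_j,c_j(x)\}|\le2\mu$ for all $j$. Together with (4.3) and $\tau<\mu$, this shows that the test in Step 3 is passed. □

We can now prove the main result.

**Theorem 4.1** *Suppose that Assumption 4.1 holds.*

*(i) If $\{\rho_k\}$ is bounded, then there are infinitely many major iterates. Each of their accumulation points is a strongly stationary, hence B-stationary, point of (1.1).*

*(ii) Suppose also that Assumption 4.2 holds and $x^0\in\mathcal F$. Let $\kappa$ be any constant for which all iterates are $\kappa$-regular. Then $\rho_k<2\bar\rho$ for all $k$, so (i) applies. For each $\varepsilon\in(0,1]$, a major iterate with $\operatorname{res}(\rho_k,x^k,\lambda^k)\le\varepsilon$ is found within*

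$$250\,N\beta\,(2\bar\rho)^{10}\,\varepsilon^{-2}$$

*iterations.*

*(iii) Suppose that Assumption 4.2 holds and $\{\rho_k\}$ is unbounded, which requires $x^0\notin\mathcal F$. Let $\bar x$ be an accumulation point of the iterates at which $\rho$ is doubled. Then $\bar x\notin\mathcal F$, and $v'(\bar x;d)\ge0$ for all $d$. If $\bar x\in\mathcal R$, then $\bar x$ satisfies the approximate KKT conditions for minimizing $Q$ over $\mathcal R$: along a subsequence converging to $\bar x$,*

$$\nabla Q(x^k)-A(x^k)^T\lambda^k/\rho_k\to0,\qquad\min\{\lambda^k/\rho_k,\ c(x^k)\}\to0.$$

**Proof.** Since $|\psi'|\le1$, the values of $E_{\mu,\rho}$ on $X$ differ by at most $4N\beta\rho^2$. By Step 2, the number of iterations made with given parameters $(\mu,\rho)$ is therefore at most

$$5N\beta\rho^{10}/\mu^2.\tag{4.8}$$

So Step 3 is reached infinitely often.

(i) Eventually $\rho_k$ is a constant $\rho$, and every visit to Step 3 produces a major iterate. Thus $\mu_k\to0$. The vectors $\lambda^k$ lie in $[0,\rho^2]^N$. At an accumulation point $x^*$ of the major iterates, continuity gives $\operatorname{res}(\rho,x^*,\lambda^*)=0$ for some $\lambda^*$. Now apply Proposition 2.1.

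(ii) By Lemmas 4.1 and 4.3, $\rho$ is never doubled once $\rho\ge\bar\rho$. Hence $\rho_k<2\bar\rho$. The first major iterate with $2\mu\le\varepsilon$ has $\mu>\varepsilon/4$. Summing (4.8) over all powers of two with $\varepsilon/4<\mu\le1$ and $2\le\rho<2\bar\rho$ gives the stated bound.

(iii) By Lemma 4.3, (4.1) fails whenever a value $\rho\ge\bar\rho$ is doubled. Hence $\bar x\notin\mathcal F$.

Divide the first inequality in (4.3) and both inequalities in (4.4) by $\rho_k^2$, and pass to a subsequence. We obtain $\bar y\in[0,1]^N$ with $A(\bar x)^T\bar y=0$, where $\bar y_j=0$ if $c_j(\bar x)>0$ and $\bar y_j=1$ if $c_j(\bar x)<0$. It follows that $v'(\bar x;d)\ge-\bar y^TA(\bar x)d=0$. Dividing by $\rho_k$ instead gives the last assertion. □

**Corollary 4.1** *Let the constraints be affine with integer coefficients, and let $\Delta\ge1$ bound the absolute values of the subdeterminants of their Jacobian. Suppose that the GC holds at every feasible point, that Assumption 4.1 holds, and that $x^0\in\mathcal F$. Then $\rho_k$ and $\lambda^k$ are bounded by a polynomial in $n,N,\Delta,\beta$. A residual of at most $\varepsilon\in(0,1]$ is reached within such a polynomial times $\varepsilon^{-2}$ iterations.*

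**Proof.** The CRC is automatic. Apply Theorem 4.1(ii) with the constant $\kappa$ of Proposition 3.2. □

## 5 Examples and Sharpness

We first describe some problems to which the results apply.

**Example 5.1** (Linear independence.) The MPCC-LICQ at $x^*$ clearly implies the CRC. Given $d\in K(x^*)$, it also yields a vector $w$ along which the biactive $H_i$ have the same derivatives as along $d$, while all other active constraints have zero derivative. Both $w$ and $d-w$ lie in $L(x^*)$, so the GC holds.

**Example 5.2** (Separated variables.) Let $x=(x',x'')$. Suppose that $G$ depends only on $x'$, that $H$ depends only on $x''$, and that each component of $g$ and $h$ depends on only one block. Then each $d\in K(x^*)$ is the sum of $(d',0)$ and $(0,d'')$, both of which lie in $L(x^*)$. So the GC holds at every feasible point.

This structure occurs in the complementarity form of cardinality constraints on nonnegative variables, where the role of the Guignard condition was noted in [5]. It also occurs in the primal-dual form of pricing problems in which a leader sets the costs of a linear program over a fixed polyhedron.

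**Example 5.3** (Networks.) Consider flows in a directed graph without loops, with integer supplies and finite integer capacities. Impose complementarity on any collection of pairs of arcs, where the two arcs of each pair have a common tail.

Each $d\in K(x^*)$ is a circulation. It is therefore a sum of circulations on simple cycles whose signs agree with those of $d$, and these lie in $K(x^*)$. A circulation on a simple cycle cannot be positive on two arcs with the same tail, so each summand lies in $L(x^*)$. Corollary 4.1 thus applies with $\Delta=1$, for any smooth cost and any feasible start. The MPCC-LICQ fails as soon as some node carries no flow, since its conservation equation is then a combination of active bounds.

We next show that the GC cannot be weakened. The construction follows the idea of Gould and Tolle [9].

**Theorem 5.1** *Suppose that the CRC holds at every feasible point and that $\{x:v(x)\le1\}$ is bounded. Then $\{\rho_k\}$ is bounded for every objective and every feasible starting point if and only if the GC holds at every feasible point. Moreover, if the GC fails at $x^*$, there is a strongly convex quadratic objective for which $x^*$ is the unique global minimizer of (1.1) but is not strongly stationary.*

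**Proof.** Sufficiency is Theorem 4.1(ii).

Suppose that the GC fails at $x^*$. By separation, there is a vector $a$ such that $a^Td\ge0$ on $L(x^*)$ but not on all of $K(x^*)$. For feasible $x$ near $x^*$, let $S$ index the members of pairs that vanish at $x$. Then $S\subset\mathcal A$, and

$$\{d:A_{\mathcal A}(x^*)d\ge0,\ A_S(x^*)d=0\}\subset L(x^*).$$

The vector $x-x^*$ violates this linear system by $O(\|x-x^*\|^2)$. Hoffman's bound, applied to the finitely many possible $S$, gives

$$a^T(x-x^*)\ge-C\|x-x^*\|^2$$

for feasible $x$ near $x^*$. After increasing $C$, this holds on all of $\mathcal F$. The objective $f(x):=a^T(x-x^*)+(C+1)\|x-x^*\|^2$ has the asserted properties.

Run the algorithm for this $f$ from $x^0=x^*$, and suppose that $\{\rho_k\}$ is bounded. By Theorem 4.1(i), the major iterates accumulate at a strongly stationary point $\bar x$. Lemma 3.1(a) and $E(x^k)\le E(x^0)$ give

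$$f(x^k)+\rho_kQ(x^k)\le f(x^*)+N\mu_k^2\log(4+\rho_k^2\beta/\mu_k^2).$$

Hence $f(\bar x)\le f(x^*)$. So $\bar x=x^*$, a contradiction. □

Finally, the GC alone does not make the task tractable.

**Proposition 5.1** *From a 3-CNF formula one can construct in polynomial time an MPCC with quadratic data such that $0\in\mathcal F$, the set $\{x:v(x)\le1\}$ is bounded, and the GC holds at every feasible point. This MPCC has a strongly stationary point if the formula is satisfiable. A satisfying assignment can be read off from any $x$ for which*

$$\operatorname{res}(\rho,x,\lambda)\le\varepsilon<\frac{1}{64N^2\rho^4}\quad\text{for some }\rho\ge2\text{ and }\lambda\in[0,\rho^2]^N.$$

**Proof.** For a formula with $m$ variables, let $x=(a,a',\xi)\in\Re^{2m+1}$. Associate $a_i$ with the $i$-th variable and $a_i'$ with its negation. Minimize $(\xi-1)^2$ subject to

$$\min\{a,a'\}=0,\qquad a_i+a_i'=\xi^2\ \text{ for all }i,\qquad\xi^2\le4,$$

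and to the requirement that the three coordinates associated with each clause have sum at least $\xi^2$.

The origin is feasible, and $\{v\le1\}$ is bounded. At feasible points with $\xi\ne0$, no pair is biactive. At the origin, $K(0)$ is the $\xi$-axis. In both cases $K=L$, so the GC holds. A satisfying assignment gives a feasible point with $\xi=1$, which is strongly stationary because $\nabla f=0$ there.

Now let the residual be at most $\varepsilon$. Since $|\partial c_j/\partial\xi|\le2|\xi|$ for all $j$, we have

$$2|\xi-1|\le\varepsilon+2N\rho^2|\xi|.$$

Thus $|\xi|\ge1/(4N\rho^2)$, and so $\xi^2>4\varepsilon$. Every clause sum is at least $\xi^2-\varepsilon>3\varepsilon$. Hence every clause has an associated coordinate greater than $\varepsilon$. Since $\tau(x)\le\varepsilon$, the coordinates $a_i$ and $a_i'$ cannot both exceed $\varepsilon$. Declaring variable $i$ true exactly when $a_i>\varepsilon$ therefore satisfies the formula. □

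## References

[1] R. Andreani, G. Haeser, M. L. Schuverdt, and P. J. S. Silva, A relaxed constant positive linear dependence constraint qualification and applications, *Math. Program.*, 135 (2012), 255–273.

[2] R. Andreani, G. Haeser, M. L. Schuverdt, and P. J. S. Silva, Two new weak constraint qualifications and applications, *SIAM J. Optim.*, 22 (2012), 1109–1135.

[3] M. Anitescu, P. Tseng, and S. J. Wright, Elastic-mode algorithms for mathematical programs with equilibrium constraints: global convergence and stationarity properties, *Math. Program.*, 110 (2007), 337–371.

[4] E. G. Birgin and J. M. Martínez, Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity, arXiv:2611.08404, 2026.

[5] O. P. Burdakov, C. Kanzow, and A. Schwartz, Mathematical programs with cardinality constraints: reformulation by complementarity-type conditions and a regularization method, *SIAM J. Optim.*, 26 (2016), 397–425.

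[6] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos, Sensitivity theorems in integer linear programming, *Math. Program.*, 34 (1986), 251–264.

[7] M. L. Flegel and C. Kanzow, On the Guignard constraint qualification for mathematical programs with equilibrium constraints, *Optimization*, 54 (2005), 517–534.

[8] M. Fukushima and J. S. Pang, Convergence of a smoothing continuation method for mathematical programs with complementarity constraints, in *Ill-posed Variational Problems and Regularization Techniques*, Lecture Notes in Economics and Mathematical Systems, Vol. 477, Springer, 1999.

[9] F. J. Gould and J. W. Tolle, A necessary and sufficient qualification for constrained optimization, *SIAM J. Appl. Math.*, 20 (1971), 164–172.

[10] N. I. M. Gould, D. Orban, and Ph. L. Toint, An interior-point $\ell_1$-penalty method for nonlinear optimization, in *Numerical Analysis and Optimization*, Springer, 2015, pp. 117–150.

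[11] O. Hinder and Y. Ye, Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints, *Math. Oper. Res.*, 49 (2024), 2402–2424.

[12] X. M. Hu and D. Ralph, Convergence of a penalty method for mathematical programming with complementarity constraints, *J. Optim. Theory Appl.*, 123 (2004), 365–390.

[13] Z. Hu, X. Liu, S. Zeng, and J. Zhang, Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints, arXiv:2609.29888, 2026.

[14] Z. H. Huang and J. Sun, A smoothing Newton algorithm for mathematical programs with complementarity constraints, *J. Ind. Manag. Optim.*, 1 (2005), 153–170.

[15] S. Leyffer, G. López-Calva, and J. Nocedal, Interior methods for mathematical programs with complementarity constraints, *SIAM J. Optim.*, 17 (2006), 52–77.

[16] L. Minchenko and S. Stakhovski, On relaxed constant rank regularity condition in mathematical programming, *Optimization*, 60 (2011), 429–440.

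[17] J. J. Moré and D. C. Sorensen, Computing a trust region step, *SIAM J. Sci. Statist. Comput.*, 4 (1983), 553–572.

[18] A. Nurkanović and S. Leyffer, A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints, arXiv:2501.13835, 2025.

[19] S. Scholtes, Convergence properties of a regularization scheme for mathematical programs with complementarity constraints, *SIAM J. Optim.*, 11 (2001), 918–936.

[20] Y. Ye, On affine scaling algorithms for nonconvex quadratic programming, *Math. Program.*, 56 (1992), 285–300.
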